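# LINEAR COMPLEMENTARITY PROBLEMS OVER SYMMETRIC CONES: Q-TRANSFORMATIONS WITH UNBOUNDED LEAST-NORM SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far a $\mathbf Q$-transformation on a symmetric cone can be from the class $\mathbf Q_b$. On the nonnegative orthant, solvability for every $q$ guarantees a solution of norm at most $C\|q\|$. We prove that this property characterizes the polyhedral symmetric cones, even within García's class. On every other symmetric cone we construct a García $\mathbf Q$-transformation whose least solution norm tends to infinity along a bounded segment of data. On Lorentz cones of dimension at least four it is copositive. The worst order of this blow-up, over all symmetric cones of dimension $n$, is $2^{\Theta(n)}$. The lower bound comes from copositive transformations on products of Lorentz cones.

**Key words:** Euclidean Jordan algebra, linear complementarity problem, $\mathbf Q$-transformation, García's transformation, least-norm solution, open mapping.

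## 1. Introduction

Let $\mathbb V$ be a Euclidean Jordan algebra with cone of squares $\mathcal K$. Given a linear transformation $L:\mathbb V\to\mathbb V$ and $q\in\mathbb V$, the *symmetric cone linear complementarity problem* asks for $x$ such that
$$x\in\mathcal K,\qquad y=L(x)+q\in\mathcal K,\qquad \langle x,y\rangle=0. \tag{1}$$
We write $\mathrm{SOL}(L,\mathcal K,q)$ for its solution set. The transformation $L$ belongs to $\mathbf Q$ if this set is nonempty for every $q$, and to $\mathbf Q_b$ if it is also always bounded.

On the orthant, these two properties coincide for $P_0$-matrices [1] and for Eaves's $L$-matrices [2]. For symmetric cones, López, López and Ramírez proved that they coincide within a class $\mathbf F$, and that $\mathbf Q_b$ coincides with $\mathbf R_0$ within García's class $\mathbf G$ [3, Theorem 3.6 and Corollary 4.7]. In the second result, $\mathbf Q_b$ cannot be replaced by $\mathbf Q$. Indeed, Jeter and Pye [4] found a semimonotone $\mathbf Q$-matrix outside $\mathbf R_0$, and Murthy, Parthasarathy and Ravindran [5] found a copositive one.

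In those examples some solution sets are unbounded, but a small solution is always available. Define
$$\mu_L(q):=\min\{\|x\|:x\in\mathrm{SOL}(L,\mathcal K,q)\}.$$
Every $\mathbf Q$-matrix satisfies $\mu_L(q)\le C\|q\|$ for some $C$, and so does every $\mathbf Q_b$-transformation on a symmetric cone. One might therefore expect this estimate to survive when the hypothesis $L\in\mathbf F$ is dropped, at least for García's transformations.

We show that it does not, and we measure the failure.

- The estimate holds for all $L\in\mathbf G\cap\mathbf Q$ if and only if $\mathcal K$ is polyhedral (Theorem 3.1). The counterexamples are explicit. The smallest one acts on symmetric $2\times2$ matrices by
$$L\begin{pmatrix}a&b\\ b&c\end{pmatrix}=\begin{pmatrix}a+2b&0\\0&a+b\end{pmatrix}.$$
- On a product of $m$ four-dimensional Lorentz cones, there are a copositive $L\in\mathbf Q$ and vectors $q,p$ such that $\mu_L(q+\varepsilon p)\ge(3\varepsilon)^{-N_m}$ for $0<\varepsilon\le1$, where $N_m=3(4/3)^m-2$ (Theorem 4.2). For any $\mathbf Q$-transformation, the exponent is at most singly exponential in the dimension (Proposition 4.3).

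The closest earlier separation between polyhedral and nonpolyhedral cones is due to Gowda and Seidman [6]. They showed that, in finite dimension, only polyhedral cones make every feasible copositive plus problem solvable. Further feasible but unsolvable semidefinite problems appear in [7]. In our examples, every instance is solvable. Theorem 3.1 can also be read as saying that a surjective normal map need not be open at the origin. Cohen [8] and Horowitz [9] found the corresponding phenomenon for bilinear maps. We know of no earlier example of this kind for problem (1).

Section 2 collects the preliminaries. Section 3 contains the counterexamples and the characterization of polyhedral cones. Section 4 treats the order of growth.

## 2. Preliminaries

### 2.1. Euclidean Jordan algebras

We refer to [10] for the general theory. We denote the unit of $\mathbb V$ by $e$ and its rank by $r$. The Peirce spaces of a Jordan frame $\{e_1,\dots,e_r\}$ are denoted by $\mathbb V_{ij}$.

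The cone $\mathcal K$ is self-dual. For $x,y\in\mathcal K$, the conditions $\langle x,y\rangle=0$ and $x\circ y=0$ are equivalent [3, Proposition 2.8]. Hence the solution sets of (1) do not depend on the associative inner product, and we use $\langle x,y\rangle=\operatorname{tr}(x\circ y)$ throughout.

For $n\ge3$ we write the Lorentz cone as
$$\mathcal L^n_+=\{(a,b,c)\in\mathbb R\times\mathbb R^{n-2}\times\mathbb R:\ a,c\ge0,\ ac\ge|b|^2\},$$
where $|\cdot|$ is the Euclidean norm. The inner product is
$$\langle(a,b,c),(\alpha,\beta,\gamma)\rangle=a\alpha+2b\cdot\beta+c\gamma .$$
The usual coordinates are $(\frac{a+c}2,\frac{a-c}2,b)$. For $n=3$, this is the cone of positive semidefinite $2\times2$ matrices.

**Lemma 2.1.** *Let $y=(\alpha,\beta,\gamma)\in\mathcal L^n_+$ with $\gamma>0$, which is automatic if $\beta\ne0$. Then $x$ belongs to $\mathcal L^n_+$ and is orthogonal to $y$ if and only if*
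$$x=\tau(\gamma,-\beta,\alpha),\qquad \tau\ge0,\qquad \tau(\alpha\gamma-|\beta|^2)=0 .$$

*Proof.* Sufficiency is immediate. Conversely, let $x=(a,b,c)\in\mathcal L^n_+$ be orthogonal to $y$. If $a=0$, then $b=0$ and $c\gamma=0$, so $x=0$. If $a>0$, then
$$0=\langle x,y\rangle=\frac a\gamma(\alpha\gamma-|\beta|^2)+\frac{|a\beta+\gamma b|^2}{a\gamma}+\frac\gamma a(ac-|b|^2).$$
All three terms are nonnegative, so they vanish. The claim follows with $\tau=a/\gamma$. □

**Lemma 2.2.** *If $\mathcal K$ is polyhedral, then it is isomorphic to $\mathbb R^r_+$. Otherwise, there are a Jordan frame and an element $u\in\mathbb V_{12}$ such that $(a,b,c)\mapsto ae_1+bu+ce_2$ is an isometric isomorphism from the algebra of symmetric $2\times2$ matrices onto a subalgebra of $\mathbb V$.*

*Proof.* Fix a Jordan frame. If $\mathbb V_{ij}=\{0\}$ for all $i\ne j$, then $\mathcal K$ is an orthant. Otherwise, relabel the frame and take $u\in\mathbb V_{12}$ with $\|u\|^2=2$. We have $u^2\in\mathbb Re_1+\mathbb Re_2$ and $\langle u^2,e_i\rangle=\langle u,u\circ e_i\rangle=1$ for $i=1,2$. Thus $u^2=e_1+e_2$, which gives the isomorphism. In this case $\mathcal L^3_+$ is a linear section of $\mathcal K$, so $\mathcal K$ is not polyhedral. □

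**Lemma 2.3.** *Let $\mathbb U$ be a subalgebra containing $e$. Suppose that $L(\mathbb U)\subseteq\mathbb U$ and that $L$ is the identity on $\mathbb U^\perp$. Then $\mathrm{SOL}(L,\mathcal K,q)\subseteq\mathbb U$ for every $q\in\mathbb U$.*

*Proof.* Let $P$ be the orthogonal projection onto $\mathbb U$. For $x\in\mathcal K$ and $z\in\mathbb U$, we have $\langle Px,z^2\rangle=\langle x,z^2\rangle\ge0$. The cone of squares of $\mathbb U$ is self-dual in $\mathbb U$, so $Px\in\mathcal K$. If $x$ solves (1), then $y-Py=x-Px$. Therefore
$$0=\langle Px,Py\rangle+\|x-Px\|^2\ge\|x-Px\|^2. \qquad\square$$

### 2.2. Classes of linear transformations

Besides $\mathbf Q$ and $\mathbf Q_b$, we use the following classes. The first four are as in [3].

- $L\in\mathbf R_0$ if $\mathrm{SOL}(L,\mathcal K,0)=\{0\}$.
- $L$ is *copositive* if $\langle L(x),x\rangle\ge0$ on $\mathcal K$.
- For $d\in\operatorname{int}\mathcal K$, $L\in\mathbf G(d)$ if $\mathrm{SOL}(L,\mathcal K,d)=\{0\}$. García's class $\mathbf G$ is the union of the classes $\mathbf G(d)$.
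- $L\in\mathbf G^\#$ if $L\in\mathbf G$ and $(L+L^\top)(v)\in\mathcal K$ for all $v\in\mathrm{SOL}(L,\mathcal K,0)$.
- $L\in\mathbf Q_\ell$ if $L\in\mathbf Q$ and there is $C$ such that $\mu_L(q)\le C\|q\|$ for all $q$.

The function $\mu_L$ is positively homogeneous. The last condition therefore says that $\mu_L$ is bounded on bounded sets.

**Remark 2.4.** Let $\Pi$ be the projection onto $\mathcal K$, and let $\Phi(z)=L(\Pi z)+z-\Pi z$ be the normal map. The solutions of (1) correspond to those of $\Phi(z)=-q$ through $x=\Pi z$ and $z=x-y$ (see [11]). Thus $L\in\mathbf Q$ means that $\Phi$ is surjective. Likewise, $L\in\mathbf Q_\ell$ means that $\Phi$ maps neighborhoods of the origin to neighborhoods of the origin.

The next two statements are standard (see [11, 12]). We include their short proofs.

**Proposition 2.5.**

(a) $\mathbf Q_b\subseteq\mathbf Q_\ell\subseteq\mathbf Q$.

(b) *If $\mathcal K$ is polyhedral, then $\mathbf Q_\ell=\mathbf Q$.*

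(c) *A copositive transformation belongs to $\mathbf G(d)$ for every $d\in\operatorname{int}\mathcal K$, and to $\mathbf G^\#$.*

*Proof.* (a): If $L\in\mathbf Q\setminus\mathbf Q_\ell$, there are solutions $x^k$ for bounded data $q^k$ with $\|x^k\|\to\infty$. A limit point of $x^k/\|x^k\|$ spans a ray in $\mathrm{SOL}(L,\mathcal K,0)$. Hence $L\notin\mathbf Q_b$.

(b): By Lemma 2.2 we may take $\mathcal K=\mathbb R^r_+$. A solution expresses $q$ as a nonnegative combination of complementary columns of $[I,-L]$. By Carathéodory's theorem, these columns can be chosen linearly independent. There are finitely many such choices, and for each one the coefficients depend linearly on $q$.

(c): If $x\in\mathrm{SOL}(L,\mathcal K,d)$, then $\langle d,x\rangle=-\langle L(x),x\rangle\le0$, so $x=0$. Any $v\in\mathrm{SOL}(L,\mathcal K,0)$ minimizes $\langle L(x),x\rangle$ over $\mathcal K$. The gradient $(L+L^\top)(v)$ therefore lies in $\mathcal K$. □

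**Lemma 2.6.** *Let $L\in\mathbf G(d)$. If the union of the sets $\mathrm{SOL}(L,\mathcal K,p)$ over $p$ in the segment $[d,q]$ is bounded, then $\mathrm{SOL}(L,\mathcal K,q)\neq\emptyset$.*

*Proof.* The solutions for $p$ are the zeros of $F_p(x)=x-\Pi(x-L(x)-p)$. The map $F_d$ vanishes only at $0$ and equals the identity near $0$. Its Brouwer degree on a large ball is therefore $1$. By homotopy invariance, so is the degree of $F_q$. □

## 3. Characterization of the cones for which $\mathbf Q=\mathbf Q_\ell$

**Theorem 3.1.** *For a symmetric cone $\mathcal K$, the following are equivalent:*

(a) $\mathcal K$ *is polyhedral;*

(b) $\mathbf Q=\mathbf Q_\ell$;

(c) $\mathbf G\cap\mathbf Q\subseteq\mathbf Q_\ell$.

*If $\mathcal K$ is not polyhedral, there are $L\in\mathbf G\cap\mathbf Q$, $q,p\in\mathbb V$ and $\kappa>0$ such that $\mu_L(q+\varepsilon p)\ge\kappa/\varepsilon$ for all small $\varepsilon>0$. If $\mathcal K=\mathcal L^n_+$ with $n\ge4$, then $L$ can be chosen copositive, and hence in $\mathbf G^\#$.*

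The proof uses three constructions. In the first two we write $x=(a,b,c)$, $y=(\alpha,\beta,\gamma)$ and $q=(q_a,q_b,q_c)$.

### 3.1. The three-dimensional Lorentz cone

**Proposition 3.2.** *On $\mathcal K=\mathcal L^3_+$, the transformation $L(a,b,c)=(a+2b,\,0,\,a+b)$ belongs to $\mathbf G\cap\mathbf Q$. For every $\varepsilon>0$,*
$$\mu_L(-1,-\varepsilon,-1)\ge\frac1{4\varepsilon}.$$

*Proof.* Note that $\beta=q_b$ for every $x$.

*Step 1: solvability when $q_b=0$.* If $q_a>2q_c$, take $a=q_a-2q_c$, $b=q_c-q_a$ and $c=b^2/a$. Then $x\in\mathcal K$ and $y=0$. If $q_a\le2q_c$, take $x=(a,0,0)$ with $a=\max\{0,-q_a\}$. Then $\alpha\ge0$, $a\alpha=0$ and $\gamma\ge a+q_a/2\ge0$.

*Step 2: solvability when $q_b\ne0$.* For $x=\tau(\gamma,-\beta,\alpha)$, the equation $y=L(x)+q$ becomes
$$(1-\tau)(\gamma-\beta)=q_c-\beta,\qquad \alpha=\gamma-\tau\beta+q_a-q_c. \tag{2}$$
By Lemma 2.1, it suffices to satisfy (2) with $\tau\ge0$ and $y\in\partial\mathcal K$.

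If $q_c=\beta$, take $\tau=1$. Then $\gamma$ is free and $\alpha-\gamma$ is constant, so $\alpha\gamma=\beta^2$ for some $\gamma>0$.

Otherwise, (2) defines a continuous curve $y(\tau)$ for $\tau\ne1$, with $y(0)=q$.

- If $q_c>\beta$, then $\alpha,\gamma\to+\infty$ as $\tau\uparrow1$, so $y(\tau)$ enters $\mathcal K$. Either $q\in\mathcal K$ and $x=0$ is a solution, or the curve meets $\partial\mathcal K$ at some $\tau\in(0,1)$.
- If $q_c<\beta$, then $\alpha,\gamma\to+\infty$ as $\tau\downarrow1$. As $\tau\to\infty$, we have $\gamma\to\beta$ and $\alpha\gamma\to-\infty$. Hence the curve meets $\partial\mathcal K$ at some $\tau>1$.

*Step 3: García's property.* Let $q=(2,-1,2)\in\operatorname{int}\mathcal K$. By Lemma 2.1, every solution satisfies (2) with $\tau\ge0$ and $\gamma>0$. Thus $(1-\tau)(\gamma+1)=3$, which gives $\gamma\ge2$ and $\alpha=\gamma+\tau\ge2$. So $y\in\operatorname{int}\mathcal K$ and $x=0$.

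*Step 4: the lower bound.* Let $x$ be a solution for $q=(-1,-\varepsilon,-1)$. Since $q\notin\mathcal K$, we have $x\neq0$. Lemma 2.1 gives $a=\tau\gamma$, $b=\tau\varepsilon$, $c=\tau\alpha$ and $\alpha\gamma=\varepsilon^2$. Since $\alpha=\gamma+b\ge\gamma$, we get $\gamma\le\varepsilon$, and hence $a\le b$. Now $a+b=1+\gamma$ yields $b\ge1/2$. Therefore
$$\|x\|\ge c=\frac b\varepsilon\,\alpha\ge\frac{b^2}\varepsilon\ge\frac1{4\varepsilon}.\qquad\square$$

**Remark 3.3.** This example is minimal in two respects. Cones of dimension at most two are polyhedral. Moreover, $L$ has rank two, whereas a rank-one $\mathbf Q$-transformation has the form $x\mapsto\langle v,x\rangle u$ with $u,v\in\operatorname{int}\mathcal K$ [13], and so belongs to $\mathbf Q_b$.

### 3.2. Copositive transformations on Lorentz cones

Let $n\ge4$. Write $b=(b_1,b_2,b')$ and $q_b=(q_1,q_2,q')$, where $b',q'\in\mathbb R^{n-4}$. Define
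$$M(a,b,c):=\big(a+b_1,\ (-b_2,\,0,\,b'),\ 2a\big). \tag{3}$$

**Proposition 3.4.** *On $\mathcal K=\mathcal L^n_+$, the transformation $M$ is copositive and belongs to $\mathbf Q$.*

*Proof.* For $x\in\mathcal K$, the inequality $ac\ge b_1^2+b_2^2$ gives
$$\langle M(x),x\rangle=a^2+ab_1-2b_1b_2+2|b'|^2+2ac\ge(a^2+ab_1+b_1^2)+(b_1-b_2)^2\ge0 .$$

To prove solvability, we may assume that $q\notin\mathcal K$. For $\gamma>0$ with $\gamma\ge q_c$, set
$$a=\frac{\gamma-q_c}2,\qquad \tau=\frac a\gamma,\qquad \beta=\Big(q_1+\tau q_2,\ q_2,\ \frac{q'}{1+\tau}\Big),\qquad x=\tau\Big(\gamma,-\beta,\frac{|\beta|^2}\gamma\Big).$$
Then $M(x)+q=(\alpha,\beta,\gamma)$ with $\alpha=a-\tau\beta_1+q_a$. By Lemma 2.1, $x$ is a solution whenever the continuous function
$$\varphi(\gamma):=a-\tau\beta_1+q_a-\frac{|\beta|^2}\gamma$$
vanishes. As $\gamma\to\infty$, we have $\tau\to1/2$ and $\varphi\to+\infty$. A negative value of $\varphi$ therefore gives a solution. There are four cases.

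1. *$q_c>0$.* Then $\varphi(q_c)=q_a-|q_b|^2/q_c<0$, because $q\notin\mathcal K$.
2. *$q_c=0$.* Then $\tau=1/2$ and $\beta$ is constant. If $\beta\ne0$, then $\varphi\to-\infty$ as $\gamma\downarrow0$. If $\beta=0$, then $q_b=0$, so $q_a<0$, and $\varphi\to q_a$ as $\gamma\downarrow0$.
3. *$q_c<0$ and $q_2\ne0$.* As $\gamma\downarrow0$, we have $a\to-q_c/2>0$, $\tau\to\infty$ and $|\beta_1|\to\infty$. Hence $\varphi=a+q_a-\tau(\beta_1+|\beta|^2/a)\to-\infty$.
4. *$q_c<0$ and $q_2=0$.* Here we solve the problem directly. Take $a=-q_c/2$, $b=(-a-q_a,\,q_1,\,-q')$ and $c=|b|^2/a$. Then $x\in\mathcal K$ and $M(x)+q=0$. □

The next lemma gives two lower bounds. The first suffices for Theorem 3.1. The second is superlinear in $q_a$, and we iterate it in Section 4.

**Lemma 3.5.** *Let $0<\varepsilon\le1$, and suppose that*
$$q_a\ge0,\qquad -\tfrac12\le q_1\le0,\qquad -\varepsilon\le q_2<0,\qquad q'=0,\qquad q_c\le-2. \tag{4}$$
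*Then every $(a,b,c)\in\mathrm{SOL}(M,\mathcal L^n_+,q)$ satisfies*
$$c\ge\frac1{4\varepsilon^2}\qquad\text{and}\qquad c^3\ge\frac{q_a^4}{8\varepsilon^2}.$$

*Proof.* Put $\delta=-q_2\in(0,\varepsilon]$. Since $\beta_2=-\delta\ne0$, we have $\gamma>0$ and $a=(\gamma-q_c)/2\ge1$. Lemma 2.1 gives $x=\tau(\gamma,-\beta,\alpha)$ with $\tau>0$ and $\alpha\gamma=|\beta|^2$. The last $n-4$ coordinates of $\beta$ satisfy $\beta'=b'=-\tau\beta'$, so they vanish.

Set $\nu:=-\beta_1=\tau\delta-q_1$, so that $\nu\ge\tau\delta>0$. Then $\alpha=a+\tau\nu+q_a$. Since $\gamma=a/\tau\ge1/\tau$, we obtain
$$1+\tau\nu+q_a\le\alpha\le\tau(\nu^2+\delta^2). \tag{5}$$
If $\nu<1$, then $\tau\nu^2<\tau\nu$ and $\tau\delta^2\le\nu\delta<1$, which contradicts (5). Thus $\nu\ge1$, and
$$\tau\varepsilon\ge\tau\delta=\nu+q_1\ge\nu/2\ge1/2 .$$
The first bound follows from $c=\tau\alpha\ge\tau^2\nu\ge\tau^2$.

Since $\delta\le1\le\nu$, (5) also gives $\alpha\le2\tau\nu^2\le8\tau^3\varepsilon^2$. Hence
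$$c^3=\tau^3\alpha^3\ge\frac{\alpha^4}{8\varepsilon^2}\ge\frac{q_a^4}{8\varepsilon^2}.\qquad\square$$

### 3.3. Relaxation transformations in rank at least three

Suppose that $\mathcal K$ is not polyhedral and that $r\ge3$. Choose a Jordan frame and $u$ as in Lemma 2.2, and put
$$f=e_3+\dots+e_r,\qquad \mathbb D=\operatorname{span}\{e_1,e_2,f\},\qquad \mathbb W=\mathbb D+\mathbb Ru .$$
Both $\mathbb D$ and $\mathbb W$ are subalgebras containing $e$. Their cones are $\mathbb R^3_+$ and $\mathcal L^3_+\times\mathbb R_+$, respectively. For $z\in\mathbb D^\perp$, define
$$R(ae_1+ce_2+tf+z):=(a-2c+3t)\,e_1+(a-c+t)(e_2+f)+z. \tag{6}$$
This is a relaxation transformation in the sense of [3, Section 3.2]: it preserves the span of the frame and fixes the off-diagonal Peirce spaces pointwise. Lemma 2.3 applies to $R$ with both $\mathbb U=\mathbb D$ and $\mathbb U=\mathbb W$.

**Proposition 3.6.** *The transformation $R$ belongs to $\mathbf G\cap\mathbf Q$. For $0<\varepsilon\le1/10$,*
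$$\mu_R(e_1+u-\varepsilon f)\ge\frac1{16\varepsilon}.$$

*Proof.* Let $a,c,t$ be the coefficients of $e_1,e_2,f$ in $x$, and let $\alpha,\gamma,w$ be those in $y=R(x)+q$. All six are nonnegative at a solution. By (6),
$$\gamma-w=\eta(q):=\langle q,e_2\rangle-\frac{\langle q,f\rangle}{r-2}. \tag{7}$$

*Step 1: García's property on both sides of the hyperplane $\eta=0$.* Let $d^+=e_1+2e_2+f$ and $d^-=e_1+e_2+2f$, so that $\eta(d^\pm)=\pm1$. By Lemma 2.3, the solutions for $d^\pm$ lie in $\mathbb D$. They therefore satisfy $a\alpha=c\gamma=tw=0$.

For $d^+$, we have $\gamma=w+1>0$, so $c=0$. Then $\alpha=a+3t+1>0$ and $w=a+t+1>0$, so $x=0$.

For $d^-$, we have $w=\gamma+1>0$, so $t=0$. If $c>0$, then $\gamma=a-c+1=0$ and $\alpha=-c<0$, which is impossible. Thus $c=0$ and $\alpha=a+1>0$, so $x=0$.

Hence $R\in\mathbf G(d^+)\cap\mathbf G(d^-)$.

*Step 2: solvability when $\eta(q)\ne0$.* We first claim that every nonzero element of $\mathrm{SOL}(R,\mathcal K,0)$ has $c>0$ and $t>0$. Such an element lies in $\mathbb D$, and $\gamma=w=a-c+t$. If this number were positive, we would have $c=t=0$ and $\alpha=a>0$, contradicting $a\alpha=0$. Therefore $c=a+t$ and $\alpha=t-a\ge0$, and the claim follows.

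Now suppose that $q^k\to\bar q$, that $x^k\in\mathrm{SOL}(R,\mathcal K,q^k)$, and that $\|x^k\|\to\infty$. Along a subsequence, $x^k/\|x^k\|$ converges to a nonzero element of $\mathrm{SOL}(R,\mathcal K,0)$. By the claim, $c_k,t_k\to\infty$. If $z^k$ is the component of $x^k$ in $\mathbb D^\perp$, complementarity gives
$$a_k\alpha_k+c_k\gamma_k+(r-2)t_kw_k=-\langle z^k,z^k+q^k\rangle\le\tfrac14\|q^k\|^2 .$$
Thus $\gamma_k,w_k\to0$, and (7) yields $\eta(\bar q)=0$.

It follows that solutions are uniformly bounded over every compact set of data on which $\eta$ does not vanish. If $\eta(q)\ne0$, one of the segments $[d^+,q]$ and $[d^-,q]$ is such a set. Lemma 2.6 then provides a solution.

*Step 3: solvability when $\eta(q)=0$.* By (6), the range of $R$ is $\ker\eta$. Choose $x^0$ with $R(x^0)=-q$. The interior point $d^+$ satisfies $R(d^+)=0$. Hence $x^0+sd^+$ is a solution, with $y=0$, for all large $s$. This completes the proof that $R\in\mathbf Q$.

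*Step 4: the lower bound.* Let $x$ be a solution for $q=e_1+u-\varepsilon f$. By Lemma 2.3,
$$x=ae_1+bu+ce_2+tf,\qquad y=\alpha e_1+\beta u+\gamma e_2+wf,$$
where
$$\alpha=a-2c+3t+1,\qquad \beta=b+1,\qquad \gamma=a-c+t,\qquad w=\gamma-\varepsilon. \tag{8}$$
Here $tw=0$, and $(a,b,c)$ and $(\alpha,\beta,\gamma)$ are orthogonal elements of $\mathcal L^3_+$. Since $\gamma\ge\varepsilon>0$, Lemma 2.1 gives $(a,b,c)=\tau(\gamma,-\beta,\alpha)$. In particular, $\beta=1/(1+\tau)$.

If $\tau=0$, then $t=\gamma>0$, so $w=0$ and $(\alpha,\beta,\gamma)=(1+3\varepsilon,1,\varepsilon)$. This point is not in $\mathcal L^3_+$. Hence $\tau>0$ and $\alpha\gamma=\beta^2$.

Set $\rho:=\alpha+c=(1+\tau)\alpha$. By (8),
$$\rho=1+2t+\gamma>1. \tag{9}$$
From $\alpha=\rho\beta$ and $\alpha\gamma=\beta^2$ we get $\beta=\rho\gamma$ and $\alpha=\rho^2\gamma>\gamma$. Therefore
$$t=\gamma+c-a=\gamma+\tau(\alpha-\gamma)>0,$$
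which forces $w=0$ and $\gamma=\varepsilon$. Consequently,
$$a=\frac\gamma\beta-\gamma=\frac1\rho-\varepsilon,\qquad c=\rho-\rho^2\varepsilon,\qquad t=2\varepsilon+\rho-\rho^2\varepsilon-\frac1\rho .$$
Substituting in (9) gives
$$\varepsilon(2\rho^2-5)=\rho+1-\frac2\rho .$$
The right-hand side is positive because $\rho>1$, so $\rho^2>5/2$. For such $\rho$, the right-hand side exceeds $\rho/2$. Hence $\rho>1/(4\varepsilon)$. Since $1+\varepsilon\le1/(8\varepsilon)$, (9) yields
$$\|x\|\ge t=\frac{\rho-1-\varepsilon}2\ge\frac1{16\varepsilon}.\qquad\square$$

*Proof of Theorem 3.1.* The implication (a)⇒(b) is Proposition 2.5(b), and (b)⇒(c) is trivial.

Suppose that $\mathcal K$ is not polyhedral, so that $r\ge2$. If $r\ge3$, apply Proposition 3.6. If $r=2$, then $\mathbb V$ is simple and $\mathcal K$ is a Lorentz cone $\mathcal L^n_+$ with $n\ge3$ [10, Chapter IV]. For $n=3$, apply Proposition 3.2. For $n\ge4$, Propositions 3.4 and 2.5(c) show that $M$ is a copositive element of $\mathbf G^\#\cap\mathbf Q$, and Lemma 3.5 gives
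$$\mu_M\big(0,(0,-\varepsilon,0),-2\big)\ge\frac1{4\varepsilon^2}\qquad(0<\varepsilon\le1).$$
In each case the stated lower bound holds, and so (c) fails. □

**Remark 3.7.** In [3, Section 4], problem (1) is approximated by variational inequalities on the sets $\{x\in\mathcal K:\langle d,x\rangle\le\sigma\}$. For a $\mathbf Q$-matrix, one such set contains a solution of (1) for every $q$ in the unit ball. For the transformations above, no choice of $d\in\operatorname{int}\mathcal K$ and $\sigma$ has this property.

## 4. Growth results for least-norm solutions

**Definition 4.1.** The *order* of $L\in\mathbf Q$ is
$$\operatorname{ord}(L):=\sup_{q,p\in\mathbb V}\ \limsup_{\varepsilon\downarrow0}\ \frac{\log\big(1+\mu_L(q+\varepsilon p)\big)}{\log(1/\varepsilon)} .$$

Every transformation in $\mathbf Q_\ell$ has order zero. To obtain large orders, we feed the output of one copy of $M$ into the next. The idea of iterating a superlinear inequality comes from Khachiyan's example in semidefinite programming (see [14]).

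Let $\mathcal K=(\mathcal L^4_+)^m$, with blocks $x^{(j)}=(a_j,b^{(j)},c_j)$. With $M$ as in (3) and $c_0:=0$, define
$$L_m(x)^{(j)}:=M(x^{(j)})+(c_{j-1},0,0),\qquad j=1,\dots,m .$$
In these coordinates, all entries of $L_m$ belong to $\{-1,0,1,2\}$.

**Theorem 4.2.** *The transformation $L_m$ is copositive and belongs to $\mathbf Q$. If $0<\varepsilon\le1$ and every block of $q$ satisfies (4), then*
$$\mu_{L_m}(q)\ge(3\varepsilon)^{-N_m},\qquad N_m=3\left(\tfrac43\right)^m-2 .$$
*In particular, $\operatorname{ord}(L_m)\ge N_m$.*

*Proof.* On $\mathcal K$, Proposition 3.4 gives
$$\langle L_m(x),x\rangle=\sum_{j=1}^m\Big(\langle M(x^{(j)}),x^{(j)}\rangle+c_{j-1}a_j\Big)\ge0 .$$
A point $x$ solves the problem with data $q$ exactly when
$$x^{(j)}\in\mathrm{SOL}\big(M,\mathcal L^4_+,\,q^{(j)}+(c_{j-1},0,0)\big),\qquad j=1,\dots,m. \tag{10}$$
Since $M\in\mathbf Q$, these problems can be solved one after another. Hence $L_m\in\mathbf Q$.

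Suppose that every block of $q$ satisfies (4), and let $x$ be any solution. The data in (10) also satisfy (4), and their first coordinate is at least $c_{j-1}$. Put $\theta=(3\varepsilon)^{-2}$. Lemma 3.5 gives $c_1\ge\theta$ and $c_j^3\ge\theta c_{j-1}^4$. Equivalently,
$$\theta c_1\ge\theta^2,\qquad \theta c_j\ge(\theta c_{j-1})^{4/3}\quad(j\ge2).$$
By induction,
$$\|x\|\ge c_m\ge\theta^{\,2(4/3)^{m-1}-1}=(3\varepsilon)^{-N_m}.$$
For the last assertion, take every block of $q$ equal to $(0,(0,-\varepsilon),-2)$. □

For $n=4$ the component $q'$ is absent from (4), so the bound holds on a set of data with nonempty interior.

In Khachiyan's example all feasible points are large. That cannot happen for a $\mathbf Q$-transformation. Indeed, if $\hat x$ solves (1) for the data $-e$, then $x=\|q\|\hat x$ satisfies $x\in\mathcal K$ and $L(x)+q\in\mathcal K$. The growth in Theorem 4.2 is therefore caused by the complementarity condition.

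We now show that the order is at most singly exponential.

**Proposition 4.3.** *There is an absolute constant $C$ such that $\operatorname{ord}(L)\le2^{Cn}$ for every $\mathbf Q$-transformation $L$ on a Euclidean Jordan algebra of dimension $n$.*

*Proof.* We use the following case of effective quantifier elimination [15, Theorem 14.16]. Consider a formula over $\mathbb R$ with two free variables, $k$ existentially quantified variables, and polynomials of degree at most four. It is equivalent to a quantifier-free formula whose polynomials have degree at most $2^{C_0k}$, where $C_0$ is absolute.

Fix $q,p\in\mathbb V$, and let $\Sigma$ be the set of $(\varepsilon,\rho)\in\mathbb R^2$ such that
$$\exists\,u,v\in\mathbb V:\qquad L(u^2)+q+\varepsilon p=v^2,\qquad \langle u^2,v^2\rangle=0,\qquad \|u^2\|^2\le\rho .$$
Then $\Sigma$ is the epigraph of $g(\varepsilon):=\mu_L(q+\varepsilon p)^2$. It is described by sign conditions on finitely many nonzero polynomials of degree at most $D=2^{2C_0n}$. Each point $(\varepsilon,g(\varepsilon))$ lies on the boundary of $\Sigma$, so one of these polynomials vanishes there.

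Write any of them as $\sum_{i=0}^lP_i(\varepsilon)\rho^i$ with $P_l\not\equiv0$. For small $\varepsilon>0$, all the $P_i(\varepsilon)$ are bounded, and $|P_l(\varepsilon)|\ge\kappa\varepsilon^D$ for some $\kappa>0$. By Cauchy's bound, every root $\rho$ is $O(\varepsilon^{-D})$. Hence $g(\varepsilon)=O(\varepsilon^{-D})$, and $\operatorname{ord}(L)\le D$. □

**Corollary 4.4.** *Let $\omega(n)$ be the supremum of $\operatorname{ord}(L)$ over all Euclidean Jordan algebras of dimension $n$ and all $L\in\mathbf Q$. For $n\ge4$,*
$$3\left(\tfrac43\right)^{\lfloor n/4\rfloor}-2\le\omega(n)\le2^{Cn}.$$
*Thus $\omega(n)=2^{\Theta(n)}$. The same bounds hold if $L$ is also required to be copositive, or to belong to $\mathbf G^\#$ or to $\mathbf G$.*

*Proof.* The upper bound is Proposition 4.3. For the lower bound, let $m=\lfloor n/4\rfloor$. On $(\mathcal L^4_+)^m\times\mathbb R^{n-4m}_+$, take the direct sum of $L_m$ and the identity, and apply Theorem 4.2 and Proposition 2.5(c). □

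**Remark 4.5.** The exponential lower bound uses product cones. For the positive semidefinite $k\times k$ matrices with $k\ge2$, Theorem 3.1 gives a García $\mathbf Q$-transformation of order at least one. We do not know whether the order can be exponential in $k$ on these cones.

## References

[1] Aganagić, M., Cottle, R.W.: A note on Q-matrices. Math. Program. **16**, 374–377 (1979).

[2] Pang, J.-S.: On Q-matrices. Math. Program. **17**, 243–247 (1979).

[3] López, J., López, R., Ramírez C., H.: Linear complementarity problems over symmetric cones: characterization of $Q_b$-transformations and existence results. J. Optim. Theory Appl. **159**, 741–768 (2013). Statement numbers refer to the preprint version.

[4] Jeter, M.W., Pye, W.C.: An example of a nonregular semimonotone Q-matrix. Math. Program. **44**, 351–356 (1989).

[5] Murthy, G.S.R., Parthasarathy, T., Ravindran, G.: A copositive Q-matrix which is not $R_0$. Math. Program. **61**, 131–135 (1993).

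[6] Gowda, M.S., Seidman, T.I.: Generalized linear complementarity problems. Math. Program. **46**, 329–340 (1990).

[7] Sivakumar, K.C.: A complementarity property of rank-one multiplicative maps. arXiv:2609.37197 (2026).

[8] Cohen, P.J.: A counterexample to the closed graph theorem for bilinear maps. J. Funct. Anal. **16**, 235–240 (1974).

[9] Horowitz, C.: An elementary counterexample to the open mapping principle for bilinear maps. Proc. Amer. Math. Soc. **53**, 293–294 (1975).

[10] Faraut, J., Korányi, A.: Analysis on Symmetric Cones. Clarendon Press, Oxford (1994).

[11] Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems, Vol. I. Springer, New York (2003).

[12] Cottle, R.W., Pang, J.-S., Stone, R.E.: The Linear Complementarity Problem. SIAM, Philadelphia (2009).

[13] Pratihar, S., Gowda, M.S., Sivakumar, K.C.: Linear complementarity properties of some classes of banded matrices. arXiv:2603.10322 (2026).

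[14] Pataki, G., Touzov, A.: How do exponential size solutions arise in semidefinite programming? SIAM J. Optim. **34**, 977–1005 (2024).

[15] Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006).
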